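# Connecting Selective Sum-Product Networks without Likelihood Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study local search over the structures of regular selective sum-product networks (SPNs). Peharz, Gens and Domingos showed that two operators connect all tree-shaped networks of this class, with no bound on the length of the path or on the quality of the networks along it. We show that three simple operators connect all regular selective SPNs, shared nodes included, without a likelihood barrier. For every data set, any two networks are joined by a path on which the maximum likelihood never falls below that of the worse endpoint. The path visits only networks of polynomial size, and for binary variables its polynomial length is worst-case optimal up to a constant. If the target fits the data exactly, the likelihood never decreases. We also prove that the two original operators connect all trees without a barrier, but can need exponentially large trees to do so.

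## 1. Introduction

Tractable probabilistic models are often learned by local search, which edits a network step by step under the guidance of a score (Lowd & Domingos, 2008; Dennis & Ventura, 2015; Liang et al., 2017). The usual justification for a set of edits is that it is complete, i.e. that it can turn any structure into any other. This is a weak guarantee. A path is of little use to a learner if it is very long, if it visits networks too large to store, or if it first destroys the fit obtained so far.

In this paper, we consider the regular selective SPNs of (Peharz et al., 2014). Their main theorem states that two operators, Split and Merge, are complete for the tree-shaped networks of this class. The proof goes through the product of marginals, where every learned dependency has been discarded, and it gives no bound on the number of steps. Operators for networks with shared nodes, which are the natural representation of Markov chains and of parameter tying, were left as future work.

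Our main result, Theorem 1, strengthens that theorem in three ways. It covers arbitrary sharing of nodes. It bounds both the length of the path and the size of the networks on it by polynomials. Finally, no network on the path fits the data worse than both endpoints, with no assumption on the data. Theorem 2 shows that the length is optimal.

Theorem 1 uses modified operators, and Theorem 3 shows that a modification is necessary even for trees. The original operators always admit barrier-free paths, which itself strengthens the theorem of Peharz et al. However, undoing a single Split on such a path can require a tree of exponential size.

Section 2 recalls SPNs. Section 3 presents the operators and the main theorem, section 4 gives lower bounds and treats the original operators, and section 5 concludes. All proofs are collected at the end. Throughout, $\mathbf X$ is a set of $n$ random variables (RVs), and $X\in\mathbf X$ has a finite set $\mathbf{val}(X)$ of $K_X\ge2$ states. We write $\mathbf{val}(\mathbf X)$ for the joint state space and put
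$$K=\max_X K_X,\qquad d=\sum_X (K_X-1).$$
Thus $d\ge n$, with equality for binary RVs. Logarithms are natural.

## 2. Sum-Product Networks

An SPN (Poon & Domingos, 2011) is a rooted acyclic graph of weighted sums and products. We take its leaves to be indicators $\mathbb 1(X=k)$, all of which occur. The weights of each sum are non-negative and add up to one. The scope $\mathbf{sc}(N)$ of a node is the set of RVs below it. The children of a sum must have equal scopes, and those of a product must have disjoint scopes. Every node then represents a distribution over its scope.

The *model* $M(\mathcal G)$ of a structure $\mathcal G$ is the set of distributions obtained by varying its weights. The *loss* of $\mathcal G$ on a distribution $p$ is
$$\ell_p(\mathcal G)=\min_{g\in M(\mathcal G)}\mathrm{KL}(p\,\|\,g).$$
If $p$ is the empirical distribution of a data set $\mathcal D$ and has entropy $H(p)$, the maximum log-likelihood is
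$$LL(\mathcal D,\mathcal G)=-|\mathcal D|\,\big(\ell_p(\mathcal G)+H(p)\big).$$
Upper bounds on the loss are therefore lower bounds on the likelihood.

## 3. Selective Sum-Product Networks

An SPN is *selective* if, under positive weights, the children of every sum have disjoint supports. Let $I_X(N)$ be the set of states of $X$ whose indicators lie below $N$. The following subclass is the one studied in (Peharz et al., 2014).

**Definition 1.** *An SPN is* regular selective *if each sum has an RV $X$ in its scope such that its children have pairwise disjoint sets $I_X$, and equal sets $I_Y$ for every $Y\neq X$. We call it a sum* on *$X$.*

### 3.1. A Normal Form

A *region* over some of the RVs is a Cartesian product $R=\prod_X R_X$ of non-empty state sets. An RV is *free* in $R$ if $|R_X|\ge2$, and *fixed* otherwise. We write $R[X{:}I]$ for $R$ with $R_X$ replaced by $I$. The *box* of $R$ is obtained by omitting its fixed RVs, and the *rank* of a region or box is $\sum_X(|R_X|-1)$.

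Leaves and products carry no parameters. It is convenient to leave the former implicit and to treat the latter as sets.

**Definition 2.** *A* network *consists of finitely many sum nodes, each with a box, and a root product.*

1. *A* product *is a possibly empty set of nodes whose boxes have disjoint scopes. Its box is the Cartesian product of their boxes.*
2. *A node with box $B$ has an RV $X$, a partition of $B_X$ into two non-empty* blocks *$I_1,I_2$, and two products $F_1,F_2$, called its* branches. *The box of $F_j$ is the box of $B[X{:}I_j]$.*
3. *The root product has box $\mathbf{val}(\mathbf X)$, and every node is reachable from it.*

*The root product and the branches are the* slots *of the network. The size $|\mathcal G|$ is the number of nodes.*

A node $S$ with weights $w_1,w_2$ represents the following distribution on its box:
$$S(\mathbf x)=w_j\prod_{C\in F_j}C(\mathbf x)\qquad\text{if } \mathbf x_X\in I_j .$$
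A node may belong to many slots. Acyclicity is automatic, since the nodes in a branch of $S$ have smaller rank than $S$. We identify isomorphic networks.

Adding the indicator of $k$ to every branch with block $\{k\}$ turns a network into a regular selective SPN. Conversely, take any regular selective SPN. Bypass sums with one child, and replace each sum with $m\geq2$ children by a chain of $m-1$ binary sums. Then replace the root, and each child of a sum, by the set of topmost binary sums at or below it. The box of $S$ is that of $\prod_Y I_Y(S)$. These steps preserve the model, so networks are a normal form for regular selective SPNs. The size $|\mathcal G|$ is the number of free parameters, and inference takes $O(n|\mathcal G|)$ operations.

### 3.2. Likelihood on Regions

Let $\mathrm{KL}(p\|f)$ be finite and let $R$ be a region over $\mathbf X$. The loss of $f$ within $R$ is
$$\Delta_p(f,R)=p(R)\,\mathrm{KL}\big(p(\cdot\mid R)\,\big\|\,f(\cdot\mid R)\big)\ge0,$$
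taken to be zero if $p(R)=0$. If $R$ is the disjoint union of regions $R_1$ and $R_2$, the chain rule for KL divergence gives
$$\Delta_p(f,R)\ \ge\ \Delta_p(f,R_1)+\Delta_p(f,R_2).\tag{1}$$
Equality holds if $f$ and $p$ divide the mass of $R$ in the same ratio.

We also need the standard fact that conditioning does not enlarge a network.

**Algorithm 1** $\mathbf{Restrict}(F,X,I)$

Require: $F$ is a product with box $B$, and $\emptyset\ne I\subsetneq B_X$.

Return $\rho(F)$. Here $\rho(E)=\bigcup_{S\in E}\rho(S)$ for a product $E$, and $\rho(S)$ is computed once per node as follows.

1. If $S$ is on $X$ and only its block $I_j$ meets $I$, then $\rho(S)=\rho(F_j)$.
2. Otherwise $\rho(S)=\{S'\}$, where $S'$ is a fresh node on the same RV with branches $\rho(F_1),\rho(F_2)$. Its blocks are those of $S$, intersected with $I$ if $S$ is on $X$.

**Lemma 1.** *$\mathbf{Restrict}(F,X,I)$ has the box of $B[X{:}I]$, and has at most as many nodes below it as $F$. If $F$ can represent $f$ and $f(X\in I)>0$, then the result can represent $f(\cdot\mid X\in I)$.*

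### 3.3. Structure Transformations

We use three operators. Unreachable nodes are deleted after each of them.

**Algorithm 2** $\mathbf{Split}(F,E,X,I)$

Require: $F$ is a slot, $E\subseteq F$ is a pair of nodes or all of $F$, $E$ has box $B$, and $\emptyset\ne I\subsetneq B_X$.

1. Create a node $S$ on $X$ with blocks $I$ and $B_X\setminus I$, and with branches $\mathbf{Restrict}(E,X,I)$ and $\mathbf{Restrict}(E,X,B_X\setminus I)$.
2. Replace $E$ by $\{S\}$ in $F$.

**Algorithm 3** $\mathbf{Merge}(F,S,j,V)$

Require: $S$ belongs to the slot $F$ and has branch $F_j$, $V$ is a node of the network, and the product $E=\{V\}\cup\{C\in F_j:\mathbf{sc}(C)\cap\mathbf{sc}(V)=\emptyset\}$ has the same box as $S$.

1. Replace $\{S\}$ by $E$ in $F$.

**Algorithm 4** $\mathbf{Factor}(S,C)$

Require: $C$ belongs to both branches of $S$.

1. Remove $C$ from both branches, and remove its RVs from the box of $S$.
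2. Add $C$ to every slot containing $S$.

**Split** is the operator of Peharz et al., extended to whole products and to sets of states. **Merge** discards one branch, like its namesake, but hands some of the RVs to an existing node. **Factor** is the distributive law.

**Proposition 1.** *The three operators map networks to networks, and $\mathbf{Factor}$ preserves the model. A network $\mathcal G$ has $O(2^Kn^3|\mathcal G|+n|\mathcal G|^2)$ neighbors, each computable in polynomial time.*

Neighborhoods thus have polynomial size when the number of states per RV is bounded. Our main result is the following.

**Theorem 1.** *Let $\mathcal H$ and $\mathcal G$ be networks over $\mathbf X$ and let $p$ be any distribution. There is a sequence $\mathcal H=\mathcal H_0,\dots,\mathcal H_T=\mathcal G$ of $\mathbf{Split}$, $\mathbf{Merge}$ and $\mathbf{Factor}$ steps such that*

1. *$T\le 3d\,|\mathcal G|$;*
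2. *$|\mathcal H_t|\le|\mathcal G|+(d+1)(|\mathcal H|+1)$ for all $t$;*
3. *$\ell_p(\mathcal H_t)\le\max\{\ell_p(\mathcal H),\ell_p(\mathcal G)\}$ for all $t$;*
4. *$\ell_q(\mathcal H_t)\le\ell_q(\mathcal H_s)+\ell_q(\mathcal G)$ for all $s\le t$ and every distribution $q$.*

*If $p$ is the empirical distribution of $\mathcal D$, the sequence can be computed from $\mathcal H$, $\mathcal G$ and $\mathcal D$ in polynomial time.*

By part 3, the structures whose likelihood is at least any given value form a connected set. By part 4, the loss is non-increasing along the path for all $q\in M(\mathcal G)$ simultaneously. Peharz et al. score a structure by its log-likelihood minus $\lambda$ times its inference cost. On our path this score falls below that of the worse endpoint by at most $O(\lambda n(|\mathcal G|+d|\mathcal H|))$, however large the data set is.

The path hands the state space from $\mathcal H$ to $\mathcal G$ one region at a time. There are two difficulties. First, $\mathcal G$ may distinguish exponentially many regions. We therefore build each node of $\mathcal G$ only once, and convert a region whose nodes are all available by descending to just one of its points. Second, a hybrid could combine the regions where $\mathcal H$ is bad with those where $\mathcal G$ is bad. We prevent this by choosing the order of the two halves at every split.

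Let $h\in M(\mathcal H)$ and $g\in M(\mathcal G)$ attain the losses on $p$, and put
$$\alpha(R)=\Delta_p(h,R),\qquad\beta(R)=\Delta_p(g,R).$$
In Algorithm 5, $F$ is a slot of the current network, $Q$ is a product of nodes of $\mathcal G$, and both have the box of the region $R$. A node $V$ of $\mathcal G$ is *finished* once it has been assigned a copy $\hat V$ in the current network. Initially no node is finished. The first call receives the two root products and $R=\mathbf{val}(\mathbf X)$.

**Algorithm 5** $\mathbf{Build}(F,Q,R)$

1. If $Q=\emptyset$, return.
2. Choose $V\in Q$, unfinished if possible. Let $V$ be on $X$, with blocks $I_1,I_2$ and branches $Q_1,Q_2$. Put $Q'=Q\setminus\{V\}$ and $R_j=R[X{:}I_j]$.
3. Number the branches so that $\beta(R_1)+\alpha(R_2)\le\alpha(R_1)+\beta(R_2)$.
4. Apply $\mathbf{Split}(F,F,X,I_1)$. Now $F=\{S\}$, where $S$ has branches $F_1,F_2$.
5. Call $\mathbf{Build}(F_1,Q'\cup Q_1,R_1)$.
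6. If $V$ was finished in line 2, apply $\mathbf{Merge}(F,S,1,\hat V)$ and return.
7. Call $\mathbf{Build}(F_2,Q'\cup Q_2,R_2)$.
8. Apply $\mathbf{Factor}(S,\hat C)$ for each $C\in Q'$. Declare $V$ finished, with $\hat V=S$.

The closest earlier result is the completeness theorem for trees of (Peharz et al., 2014), and we are not aware of a later strengthening of it. Splitting a whole product on one RV is the operator of Strudel (Dang et al., 2020), which builds on (Lowd & Domingos, 2008; Liang et al., 2017). Rahman & Gogate (2016) create sharing by merging similar sub-SPNs after learning. Chickering et al. (1997) observe that split and merge operators on decision graphs reach every set of parameter equalities in a conditional probability table. For Bayesian networks, Chickering (2002) joins any two *nested* models by an inclusion-monotone path, whereas our endpoints are arbitrary. Restructuring algorithms (Zhang et al., 2025; Berkholz et al., 2026) change the representation of one fixed function or distribution. The reuse of finished nodes in Algorithm 5 follows the idea of compiling a circuit by search with caching (Huang & Darwiche, 2007). Connectedness of level sets is a question familiar from the weight spaces of neural networks (Freeman & Bruna, 2017).

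## 4. Limits of Structure Transformations

### 4.1. Arbitrary Operators

For binary RVs, Theorem 1 uses at most $3n|\mathcal G|$ steps. No operator set with polynomial neighborhoods improves on this order while keeping the networks of polynomial size.

**Theorem 2.** *Fix $c\ge2$ and any operators that give each network $\mathcal G$ over $n$ binary RVs at most $(n+|\mathcal G|)^c$ neighbors. Let $m$ be a power of two with $n^2\le m\le2^{n/2}$. Then some network of size at most $2m$ needs $\Omega(nm)$ steps to be reached from the product of marginals through networks of size at most $m^c$. The implied constant depends only on $c$.*

Nor should one expect to drop regularity altogether.

**Proposition 2.** *Suppose that some operators map selective SPNs to selective SPNs, and that all neighbors of an SPN can be computed in polynomial time. If every selective SPN can be reached from the product of marginals by a path of polynomial length through SPNs of polynomial size, then $\mathrm{NP}=\mathrm{coNP}$.*

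### 4.2. The Original Operators

Here we use the exact syntax of (Peharz et al., 2014), in which fixed RVs stay in the scope. A *tree* on a region $R$ over a single RV $X$ is its *marginal*, the sum of the indicators of $R_X$. There may be only one such indicator. A tree over several RVs is one of the following:

- a product of at least two trees on a partition of the RVs, none of them a product;
- a *proper sum* on some $X$ of at least two trees on regions $R[X{:}I_j]$, where the blocks $I_j$ partition $R_X$ and no child is a proper sum on $X$.

We mark the original operators by a subscript.

- $\mathbf{Split}_0$ takes two children $C_1,C_2$ of a product, an RV $X$ that is free in $C_1$, and one of its states $k$. It replaces the two children by a sum of $C_1|_{X=k}\times C_2$ and $C_1|_{X\ne k}\times C_2$, using separate copies.
- $\mathbf{Merge}_0$ takes two children $C_1,C_2$ of a proper sum on $X$ that has no other proper sum on $X$ below it. It deletes $C_2$ and adds the states $I_X(C_2)$ to every marginal of $X$ in $C_1$.

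Afterwards, products and proper sums with one child are bypassed, and chains of products or of sums on the same RV are collapsed. We read the published precondition of Merge as referring to proper sums strictly below the node, since otherwise it could never hold.

**Theorem 3.**

*(a) Any two trees $\mathcal H,\mathcal G$ on $\mathbf{val}(\mathbf X)$ are joined by a sequence $\mathcal H=\mathcal H_0,\dots,\mathcal H_T=\mathcal G$ of $\mathbf{Split}_0$ and $\mathbf{Merge}_0$ steps such that, for some $r$,*
$$M(\mathcal H_0)\subseteq\dots\subseteq M(\mathcal H_r)\supseteq\dots\supseteq M(\mathcal H_T).$$
*In particular, $\ell_p(\mathcal H_t)\le\max\{\ell_p(\mathcal H),\ell_p(\mathcal G)\}$ for all $t$ and all $p$.*

*(b) For each $m\ge6$ there are a distribution $p$ over $m+2$ binary RVs and trees $\mathcal H,\mathcal G$ with $O(m)$ nodes and $\ell_p(\mathcal H)=\ell_p(\mathcal G)=0$, with the following property. One $\mathbf{Split}_0$ turns $\mathcal G$ into $\mathcal H$, but every sequence of $\mathbf{Split}_0$ and $\mathbf{Merge}_0$ steps from $\mathcal H$ to $\mathcal G$ contains a tree with loss at least $1/8$ or with more than $e^{m/16}$ nodes.*

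For the pair in (b), Theorem 1 gives a path of $O(m^2)$ steps through networks of size $O(m^2)$, all with loss zero.

## 5. Conclusion

We showed that the structure space of regular selective SPNs has no likelihood barriers, even when nodes are shared and only paths of polynomial length and size are admitted. The operators of Peharz et al. connect trees without barriers too, but in the worst case only through exponentially large trees.

Our paths are constructed with knowledge of the target, so the results do not say that greedy hill-climbing finds them. A path may cross plateaus, and its networks may be larger than the endpoints by a factor of order $d$. It remains open whether this factor is necessary, and whether the factor $2^K$ in the neighborhood size can be made polynomial in $K$.

## Proofs

**Lemma 1.** *$\mathbf{Restrict}$ has the stated box, does not increase the number of nodes, and can represent the conditional distribution.*

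*Proof.* The recursion visits only nodes and products whose box $B'$ either omits $X$ or has $B'_X\cap I\neq\emptyset$. By induction on the rank, the image under $\rho$ has box $B'$ in the first case, and the box of $B'[X{:}B'_X\cap I]$ in the second. Each node creates at most one fresh node.

Fix weights representing $f$. For a visited node or product $N$, let $z(N)$ be the probability of $X\in I$ under $N$, with $z(N)=1$ if $X\notin\mathbf{sc}(N)$. In case 1 of the algorithm, $z(S)=w_jz(F_j)$. In case 2, $z(S)=w_1z(F_1)+w_2z(F_2)$. We then give $S'$ the weights $w_jz(F_j)/z(S)$, or arbitrary weights if $z(S)=0$. Conditioning a product affects only its factor containing $X$. By induction, $\rho(N)$ therefore represents the conditional distribution of $N$ whenever $z(N)>0$. □

**Proposition 1.** *The operators preserve networks, $\mathbf{Factor}$ preserves the model, and neighborhoods have the stated size.*

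*Proof.* **Split** and **Merge** replace part of a slot by a product with the same box.

In **Factor**, the RV $X$ of $S$ is not in $\mathbf{sc}(C)$, since its state set in $C$ would have to equal both blocks of $S$. Hence $S$ remains a valid node, and every slot containing $S$ keeps its box. By distributivity, each such slot also keeps its distribution for all weights.

There are $2|\mathcal G|+1$ slots with at most $n$ nodes each, which gives the number of neighbors. The time bound follows from Lemma 1. □

**Theorem 1.** *Any two networks are joined by a sequence with properties 1–4.*

*Proof.* We show that Algorithm 5 produces such a sequence. A call is *constructing* if it chooses an unfinished node. For a product $Q$ of finished nodes, put $\hat Q=\{\hat V:V\in Q\}$.

A node $V$ chosen by a call is not chosen by any call nested in it. Indeed, nested calls see only nodes at or below $Q'$, whose scopes are disjoint from that of $V$, and nodes at or below $Q_1$ or $Q_2$, whose ranks are smaller. Hence each node of $\mathcal G$ has at most one constructing call. The rank of $R$ decreases with each nested call, so at most $d$ calls with $Q\ne\emptyset$ are active at any time.

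*Correctness.* Call the initial root slot, and the slots $F_1,F_2$ created in line 4, *old* until they are processed. The nodes below an old slot are reachable only through that slot. We claim that:

- every call performs only legal operations, and returns with all nodes of $Q$ finished and $F=\hat Q$;
- if $V$ is finished, so are the nodes of its branches $Q_1,Q_2$, and $\hat V$ has the box, RV and blocks of $V$, with branches $\hat Q_1,\hat Q_2$;
- a copy $\hat V$ is never changed or deleted.

We use induction over the execution. If $Q=\emptyset$, then $R$ is a single point and $F=\emptyset$. Otherwise line 4 is legal, because $F$ and $Q$ have the same box. It deletes only nodes below an old slot. After line 5 we have $F_1=\hat Q'\cup\hat Q_1$.

If $V$ was finished, the members of $F_1$ with scope disjoint from that of $\hat V$ are exactly those of $\hat Q'$. So line 6 is legal and yields $F=\hat Q$. It deletes only $S$ and the nodes below the old slot $F_2$, since $\hat Q_1$ remains reachable through $\hat V$.

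If $V$ was unfinished, line 7 yields $F_2=\hat Q'\cup\hat Q_2$. Line 8 is then legal. It changes only $S$ and $F$, and leaves $F=\{S\}\cup\hat Q'$, where $S$ has branches $\hat Q_1,\hat Q_2$.

This proves the claims. When the first call returns, $V\mapsto\hat V$ is an isomorphism from $\mathcal G$ onto the current network.

*Length.* There are exactly $|\mathcal G|$ constructing calls. Each performs one **Split** and at most $n-1$ **Factor** steps.

In a non-constructing call, all nodes at or below $Q$ are finished. Such a call and the calls nested in it therefore form a chain of non-constructing calls, which performs at most $2d$ operations.

The constructing calls make $2|\mathcal G|$ direct calls, of which $|\mathcal G|-1$ are constructing. So there are $|\mathcal G|+1$ maximal chains. The earliest chain starts before any node is finished, so it has $Q=\emptyset$ and performs no operation. Thus
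$$T\le n|\mathcal G|+2d|\mathcal G|\le3d|\mathcal G|.$$

*Size.* Call the node $S$ of an active call *open*, until it is deleted or becomes a copy $\hat V$. Every node of the current network is a copy $\hat V$, is open, or lies below an old slot. There are at most $|\mathcal G|$ copies and $d$ open nodes.

Each open node has at most one old branch, except the deepest, which may have two. So there are at most $d+1$ old slots. Each is an iterated restriction of $\mathcal H$ and has at most $|\mathcal H|$ nodes below it, by Lemma 1. This gives part 2.

*A bound for hybrids.* Call time $0$, and the times just after a **Split** or **Merge**, *checkpoints*. Since **Factor** preserves the model, it suffices to prove parts 3 and 4 at checkpoints.

At a checkpoint, each open node is the only member of its slot. The open nodes therefore form a possibly empty decision tree at the top of the network. Its leaves are slots whose regions partition $\mathbf{val}(\mathbf X)$. Each of these slots is either old or *new*, the latter meaning that it equals $\hat Q$ for the call that processed it.

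Let $s\le t$ be checkpoints and let $q$ be a distribution. Let $f\in M(\mathcal H_s)$ and $g'\in M(\mathcal G)$ be such that $\mathrm{KL}(q\|f)$ and $\mathrm{KL}(q\|g')$ are finite. We claim that
$$\ell_q(\mathcal H_t)\le\sum_{R\text{ old at }t}\Delta_q(f,R)+\sum_{R\text{ new at }t}\Delta_q(g',R).\tag{2}$$

To prove this, we choose weights for $\mathcal H_t$. Only regions with $q(R)>0$ matter, and these have $f(R)>0$ and $g'(R)>0$.

- Give each $\hat V$ the weights that $V$ has in a representation of $g'$. Conditioning $Q$ on $X\in I_j$ replaces $V$ by $Q_j$. By induction down the recursion, the product $Q$ of each call represents $g'(\cdot\mid R)$. Hence all new slots represent their conditionals of $g'$ simultaneously, even though they share nodes.
- Under weights representing $f$, an old slot of $\mathcal H_s$ with region $R$ represents $f(\cdot\mid R)$. Each old slot of $\mathcal H_t$ arises from one of these by zero or more restrictions. By Lemma 1 it can represent the conditional of $f$ on its own region. Its nodes are private, so these choices do not conflict.
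- Give the open node of a call with region $R$ the weights $q(R_j)/q(R)$.

For the resulting distribution, (1) is an equality at every open node. Its divergence from $q$ is therefore the right-hand side of (2).

*Part 4.* Choose $f$ and $g'$ to attain $\ell_q(\mathcal H_s)$ and $\ell_q(\mathcal G)$. By repeated use of (1), the terms $\Delta_q(f,R)$ over the whole partition add up to at most $\mathrm{KL}(q\|f)$. They are non-negative, so the first sum in (2) is at most $\ell_q(\mathcal H_s)$. In the same way, the second is at most $\ell_q(\mathcal G)$.

*Part 3.* Apply (2) with $s=0$, $q=p$, $f=h$ and $g'=g$. Old regions then contribute $\alpha$, and new regions contribute $\beta$. We claim that at every checkpoint during a call with region $R$, the regions inside $R$ contribute at most
$$\mu=\max\{\alpha(R),\beta(R)\}.$$

Write $\alpha_j=\alpha(R_j)$ and $\beta_j=\beta(R_j)$. By (1), $\alpha_1+\alpha_2\le\mu$ and $\beta_1+\beta_2\le\mu$. By the choice in line 3,
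$$\beta_1+\alpha_2\le\tfrac12(\alpha_1+\alpha_2+\beta_1+\beta_2)\le\mu .$$
By induction on the rank of $R$, the contribution is

- $\alpha_1+\alpha_2$ after line 4;
- at most $\max\{\alpha_1,\beta_1\}+\alpha_2$ during line 5;
- $\beta(R)$ after the **Merge** in line 6;
- at most $\beta_1+\max\{\alpha_2,\beta_2\}$ during line 7.

Each of these is at most $\mu$, which proves the claim. For the first call, $\mu=\max\{\ell_p(\mathcal H),\ell_p(\mathcal G)\}$.

*Running time.* Maximum likelihood weights of a selective SPN are the relative frequencies with which the samples reaching a sum choose its children (Peharz et al., 2014, equation 9). Thus $h$ and $g$ have rational weights of polynomial length, and the probability of a region is found by one upward pass. After multiplication by $|\mathcal D|$ and exponentiation, line 3 compares two rationals of polynomial length. Parts 1 and 2 bound the remaining work. □

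**Theorem 2.** *Any operators with polynomial neighborhoods need $\Omega(nm)$ steps for some target of size at most $2m$.*

*Proof.* Let $k=\log_2m\le n/2$ and $r=\lfloor m/n\rfloor$, so that $\lfloor\sqrt m\rfloor\le r\le m/2$. Take a complete decision tree on the first $k$ RVs, with $m-1$ nodes and $m$ bottom slots. Create $r$ univariate nodes for each of the other $n-k$ RVs. For $j\le r$, put the $j$-th node of each of these RVs into the $j$-th bottom slot. In every other bottom slot, choose one node for each of these RVs freely.

The resulting networks have size at most $2m$. They are pairwise non-isomorphic, since assignments to the first $k$ RVs identify the slots, and the first $r$ slots identify the univariate nodes. Their number is
$$r^{(m-r)(n-k)}\ge r^{mn/4}.$$
At most $(1+(n+m^c)^c)^T$ networks are reachable within $T$ steps under the size bound. Reaching all the targets therefore requires
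$$T\ge\frac{mn\log r}{4\log(1+(n+m^c)^c)}=\Omega(nm).\qquad\square$$

**Proposition 2.** *Polynomial paths to all selective SPNs imply $\mathrm{NP}=\mathrm{coNP}$.*

*Proof.* Such a path is a certificate of selectivity that can be checked in polynomial time. It remains to note that selectivity is coNP-hard. We use the familiar reduction behind the hardness of conjoining decision diagrams (see Darwiche & Marquis, 2002).

Given a 3-CNF formula, introduce one binary RV for each occurrence of a variable. Let $N_1$ be the product, over the clauses, of the sum of the seven indicator monomials satisfying the clause. Let $N_2$ be the product, over the variables, of the sum of the two monomials in which all its occurrences agree. Both are selective and have the same scope. Their sum is selective exactly when the formula is unsatisfiable. □

**Theorem 3(a).** *Under the original operators, any two trees are joined by a sequence whose models first grow and then shrink.*

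*Proof.* Call a sequence *ascending* if each model is contained in the next, and *descending* if each contains the next. A $\mathbf{Split}_0$ step is ascending, by the conditioning argument of Lemma 1. A *root merge* is a $\mathbf{Merge}_0$ at the root. If the root is a proper sum, its RV is the *root variable*.

We use the following observation throughout. A sequence for a subtree can be run inside a larger tree, unless the parent of the subtree is a sum on some $X$ and the sequence contains a root merge on $X$. Indeed, the only interaction is that the root of the subtree may be collapsed into its parent. This does not obstruct a $\mathbf{Split}_0$, or any operation below that root. The embedded sequence preserves model inclusions and contains no root merge of the larger tree.

A *table* is either

- (i) a marginal or a product of marginals, with at most one free RV; or
- (ii) a proper sum with singleton blocks whose children are tables.

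The model of a table contains all distributions on its region. A table is *$W$-last* if it has no proper sum on $W$. Every region has a $W$-last table. If there are several RVs, it is obtained by splitting the free RVs other than $W$ in any order, so any of them can be made the root variable.

*Claim 1. From any table $\mathcal T$ there is a descending sequence to any tree $\mathcal G$ on the same region $R$. Its root merges are only on the root variables of $\mathcal T$ and $\mathcal G$.*

We use induction on $\sum_X|R_X|$. The induction hypothesis yields the following step.

($*$) Suppose that the root of a tree on $R$ is its only proper sum on $W$. Let $I\subseteq R_W$ be such that each $k\in I$ forms a block whose child is a table. Let $\mathcal U$ be a tree on $R[W{:}I]$ with no proper sum on $W$. Then a descending sequence, with root merges only on $W$, replaces these children by $\mathcal U$. If $I=R_W$, it replaces the whole tree by $\mathcal U$.

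To see this, let $\mathcal U_J$ be $\mathcal U$ with all marginals of $W$ cut down to $J\subseteq I$. By induction, turn the child for each $k\in I$ into $\mathcal U_{\{k\}}$. Since $W$ is fixed there, these sequences can be embedded. Then merge these children one at a time. Each merge is legal, and replaces $\mathcal U_J$ and $\mathcal U_{\{k\}}$ by $\mathcal U_{J\cup\{k\}}$. It is descending, because every distribution of $\mathcal U_{J\cup\{k\}}$ is a mixture of its conditionals, which lie in $M(\mathcal U_J)$ and $M(\mathcal U_{\{k\}})$.

Now let $\mathcal T$ have type (ii), with root variable $W$. There are three cases.

1. $\mathcal G$ is a sum on $W$ with blocks $I_j$ and children $\mathcal G_j$. First apply ($*$) to every $I_j$, with a $W$-last table $\mathcal U_j$. Then turn each $\mathcal U_j$ into $\mathcal G_j$ by induction. Neither has root variable $W$, so these sequences can be embedded.
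2. $\mathcal G$ is a sum on $Y\ne W$. Apply ($*$) with $I=R_W$ and a $W$-last table with root variable $Y$. Continue as in case 1.
3. $\mathcal G$ is a product. Apply ($*$) with $I=R_W$, taking for $\mathcal U$ the product of $W$-last tables on the regions of the factors of $\mathcal G$. Then use induction on each factor.

Finally, let $\mathcal T$ have type (i), with $\mathcal G\ne\mathcal T$. Then exactly one RV $W$ is free, and $\mathcal G$ is a proper sum $\mathcal G'$ on $W$, possibly multiplied by marginals of fixed RVs. Repeated $\mathbf{Split}_0$ steps on $W$ turn the marginals in the scope of $\mathcal G'$ into a table of type (ii). They do not change the model, which already contains all distributions. If $\mathcal G'=\mathcal G$, use case 1. Otherwise use induction on the smaller scope. This proves Claim 1, and hence ($*$), for all regions.

*Claim 2. Let $\mathcal H$ be a proper sum on $X$, or a product in which $X$ is free. Then an ascending sequence without root merges turns $\mathcal H$ into a table with root variable $X$.*

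Every tree not covered by this claim is already a table. We again use induction on $\sum_X|R_X|$. A product is turned into a sum on $X$ by $\mathbf{Split}_0$ steps with one fixed state, which absorb its factors one at a time. So let $\mathcal H$ be a sum on $X$, and treat each child as follows.

- If $X$ is fixed in the child, turn the child into a table by induction.
- If $X$ is free and the child is a product, induction gives a table with root variable $X$.
- If $X$ is free and the child is a sum on $Y\ne X$, induction gives a table with root variable $Y$. Apply ($*$) to reach a $Y$-last table with root variable $X$. This sequence descends from a table to a table, so its model is constant. Its root merges are on $Y$, so it can be embedded.

The new sums on $X$ collapse into the root, and the result is a table. This proves Claim 2.

Ascending from $\mathcal H$ to a table by Claim 2, and descending to $\mathcal G$ by Claim 1, proves (a). □

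**Theorem 3(b).** *Undoing one $\mathbf{Split}_0$ can require loss at least $1/8$ or more than $e^{m/16}$ nodes.*

*Proof.* Let $A,Y,Z_1,\dots,Z_m$ take values $\pm1$, and put $\delta=m^{-1/2}$. Under $p$, the RV $A$ is uniform, and given $A$ the $Z_i$ are independent with mean $\delta A$. The RV $Y$ is uniform and independent of all others.

Let $\mathcal G$ be the product of the marginal of $Y$ with a sum on $A$ whose children are products of marginals of $A,Z_1,\dots,Z_m$. Let $\mathcal H$ result from applying $\mathbf{Split}_0$ on $A$ at the root of $\mathcal G$. Both trees have $O(m)$ nodes and can represent $p$.

The root of $\mathcal H$ is a sum on the binary RV $A$, and only a root merge can change this. So every sequence from $\mathcal H$ to $\mathcal G$ contains a root merge. Let $\mathcal T$ be the tree just after the first one. It has no proper sum on $A$.

Put $\mathbf W=(Y,Z_1,\dots,Z_m)$. Descend from the root of $\mathcal T$, following the input at proper sums and the child containing $A$ at products. This defines a decision tree on $\mathbf W$ whose leaves are the $L$ marginals of $A$. Let $\Lambda$ be the leaf reached. In every distribution of $M(\mathcal T)$, the conditional of $A$ given $\mathbf W$ depends only on $\Lambda$. Writing $I$ for mutual information under $p$, we obtain
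$$\ell_p(\mathcal T)\ge H(A\mid\Lambda)-H(A\mid\mathbf W)=I(A;\mathbf W)-I(A;\Lambda).\tag{3}$$

For the first term we use the Donsker–Varadhan inequality, $\mathrm{KL}(\mu\|\nu)\ge\mathbb E_\mu\varphi-\log\mathbb E_\nu e^\varphi$. Take $\mu=p$, let $\nu$ be the product of the laws of $A$ and $\mathbf W$, and put $\varphi=\tau A\sum_iZ_i$ with $\tau=\delta/2$. Then $\mathbb E_\mu\varphi=1/2$, and
$$\begin{aligned}\mathbb E_\nu e^\varphi&=\cosh^m(\tau)\,\frac{(1+\delta\tanh\tau)^m+(1-\delta\tanh\tau)^m}{2}\\&\le e^{m\tau^2/2}\cosh(m\delta\tau)=e^{1/8}\cosh(1/2)\le e^{1/4}.\end{aligned}$$
Hence $I(A;\mathbf W)\ge1/4$.

For the second term, let $D$ be the expected number of the $Z_i$ queried by the decision tree. Let $\kappa\le\delta^2=1/m$ be the KL divergence of a sign with mean $\delta$ from a uniform sign. Let $u$ be the law of $\Lambda$ under uniform inputs. No RV is queried twice on a path, so the chain rules for divergence and entropy give
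$$I(A;\Lambda)\le\mathbb E_A\,\mathrm{KL}\big(p(\Lambda\mid A)\,\|\,u\big)=\kappa D,$$
$$(\log2-\kappa)D\le H(\Lambda\mid A)\le\log L .$$
For $m\ge6$ we have $\log2-\kappa\ge1/2$, so $I(A;\Lambda)\le(2\log L)/m$. By (3),
$$\ell_p(\mathcal T)\ge\frac14-\frac{2\log L}{m}.$$
This is at least $1/8$ unless $L>e^{m/16}$. □
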